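# A Sharp Heterogeneity Threshold for the Loss of Synchronization in Mean-Field Feedback Ising Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homeostatic feedback makes an Ising network oscillate. Unequal degrees give it a way to stop, in a stationary state where hubs and periphery point in opposite directions. We determine how much heterogeneity this phase-separated state needs in order to take over, within the heterogeneous mean-field equations of Poggialini *et al.* Suppose that every degree differs from the mean degree $z$ by at most $(\sqrt2-1)z$. We prove that, at every temperature and feedback strength for which the paramagnetic state is linearly unstable, a set of initial conditions of positive measure oscillates forever. Whenever such a network has a stable phase-separated state, it also has a synchronized periodic orbit. The constant $\sqrt2-1$ is optimal. For two equally frequent degrees whose ratio exceeds the silver ratio $1+\sqrt2$, at low enough temperature and weak enough feedback, almost every trajectory converges to a phase-separated state.

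## I. Introduction

A population of neurons can hold its mean activity near a set point in two ways. Its units can switch on and off together, or some can stay on while the others stay off. The first solution is a collective rhythm and the second is a frozen pattern. Which one is reached depends on how different the units are.

Feedback Ising models make this question precise. When the external field is driven against the magnetization, ferromagnetic order gives way to self-sustained oscillations [1–3], a mechanism that has been used to describe resting brain activity [4]. Poggialini, Topal, Lombardi and De Martino [5] extended the model to graphs with arbitrary degree distributions. They derived a three-dimensional mean-field system and found phase-separated fixed points, at which nodes of high and low degree have opposite magnetizations. They computed when these points become linearly stable, and concluded that stabilization destroys the limit cycle on highly heterogeneous networks.

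Linear stability cannot tell how heterogeneous the network must be. On a bimodal graph with equally frequent degrees $k_1<k_2$, the phase-separated points are stable at low temperature however close $k_1$ and $k_2$ are. Whether they capture the dynamics is a global question.

The closest global results that we know concern planar systems. Dai Pra, Fischer and Regoli [6] proved that a dissipative Curie–Weiss model has a unique attracting cycle at low temperature. Collet and Formentin [7] added a binary random field and found that a cycle can coexist with a stable fixed point, and Ref. [8] found coexistence in a model of interacting diffusions. These analyses use the theory of planar flows. Degree heterogeneity makes the spread of the local fields a third dynamical variable, so that theory no longer applies.

Here we find the exact threshold, with heterogeneity measured by the largest relative deviation of a degree from the mean. Up to the value $\sqrt2-1$, no choice of degree distribution, temperature and feedback strength lets phase separation destroy the oscillations. Above it, the bimodal graphs of Ref. [5] already do so for suitable parameters. All results concern the mean-field equations.

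Section II states and proves the two bounds, and Sec. III discusses their scope. The appendices contain one estimate and the numerical constants.

## II. Results

Let $p_k$ be a distribution on finitely many positive degrees, with average $\langle\cdot\rangle$ and mean $z=\langle k\rangle$. In the mean-field theory of Ref. [5], the magnetization of degree class $k$ obeys $\dot m_k=-m_k+\tanh\beta(ku+h)$. The variables $m=\langle m_k\rangle$ and $u=\langle km_k\rangle/z$ and the field $h$ form the closed system

$$
\begin{aligned}
\dot m&=-m+\langle\tanh\beta(ku+h)\rangle,\\
\dot u&=-u+\langle k\tanh\beta(ku+h)\rangle/z,\\
\dot h&=-cm,
\end{aligned}\tag{1}
$$

with $\beta,c>0$. Initial conditions satisfy $|m|,|u|\le1$, and "almost every" refers to Lebesgue measure in $(m,u,h)$.

The origin is the paramagnetic point. Every other fixed point has $m=0$ and $u\neq0$, and is called phase separated. A fixed point is *linearly unstable* if its Jacobian has an eigenvalue with positive real part.

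### A. The threshold

Define the heterogeneity

$$
\Delta=\max_{k:\,p_k>0}\frac{|k-z|}{z}.
$$

We call a trajectory *synchronized* if there are arbitrarily late times at which all local fields $ku+h$ are at least $1/\beta$, and arbitrarily late times at which all are at most $-1/\beta$.

**Theorem 1 (persistence).** *Let $\Delta\le\sqrt2-1$, and let $c>0$ be arbitrary.*

*(a) If $\beta z\ge10$, every trajectory with $|h(0)|\ge2z$ is synchronized. There is also a synchronized periodic orbit, on which $(m,u,h)$ reverses its sign after half a period.*

*(b) If $\beta z\le10$, every phase-separated point is linearly unstable. If the paramagnetic point is also linearly unstable, as it always is for $\beta z>1$, then along almost every trajectory $m$ changes sign infinitely often and does not tend to zero.*

**Theorem 2 (destruction).** *Let $p_{k_1}=p_{k_2}=\frac12$ with $k_2/k_1>1+\sqrt2$, which means $\Delta>\sqrt2-1$. There are $b_*>1$ and $c_*>0$, depending only on $k_2/k_1$, with the following property. If $\beta z\ge b_*$ and $c\le c_*z$, almost every trajectory converges to a phase-separated point. If moreover $\beta c<2$, every trajectory converges to a fixed point, so there is no periodic orbit.*

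Say that oscillations are *destroyed* if the paramagnetic point is linearly unstable and yet almost every trajectory converges. Taking the infimum over all degree distributions and all $\beta$ and $c$, the theorems give

$$
\boxed{\ \inf\{\Delta:\ \text{oscillations are destroyed}\}=\sqrt2-1,\ }\tag{2}
$$

and the infimum is not attained.

In particular, stabilization does not imply destruction. On an equal-weight bimodal graph with $1<k_2/k_1\le1+\sqrt2$, for any $c$, the phase-separated points are stable at low enough temperature [5]. By Theorem 1 they then coexist with synchronized oscillations. The degrees $(4,12)$ simulated in Ref. [5] lie above the threshold, while $(5,11)$, with the same mean, lie below it.

The constant can be guessed from a zero-temperature avalanche, in the spirit of Ref. [9]. Start a bimodal network with all spins up and lower $h$ slowly. The low-degree class flips at $h=-k_1$, after which $u=(k_2-k_1)/(k_2+k_1)$. The hubs resist if $k_2u>k_1$, that is, if $k_2/k_1>1+\sqrt2$. Theorem 1 shows that thermal noise, fast feedback and other degree distributions cannot lower this threshold.

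### B. Dynamics of the local fields

#### 1. Rescaled equations

From now on we measure $h$ and $c$ in units of $z$. Put $\kappa=k/z$, $b=\beta z$, $T=1/b$, and

$$
\phi(x)=\tanh bx,\qquad \Psi(x)=T\ln\cosh bx,\qquad x_\kappa=\kappa u+h,
$$

$$
F_n=\langle\kappa^n\phi(x_\kappa)\rangle,\qquad \chi_n=\langle\kappa^n\phi'(x_\kappa)\rangle .
$$

Then $\langle\kappa\rangle=1$ and $\chi_1^2\le\chi_0\chi_2$. System (1) becomes $\dot m=F_0-m$, $\dot u=F_1-u$, $\dot h=-cm$, and it is symmetric under a change of sign of all variables. With $y=h-cm$ we have

$$
\dot x_\kappa=\kappa F_1-x_\kappa+y,\qquad \dot y=-cF_0 .\tag{3}
$$

We also write $Y=-y$. Two elementary facts will be used repeatedly.

*Trajectories are bounded.* The set $\{|u|\le1,\ |m|\le M\}$ is forward invariant for each $M\ge1$. On it, $F_0$ has the sign of $y$ when $|y|$ is large.

*If $m\to0$, the trajectory converges.* The equation $F_0=0$ defines an analytic function $h(u)$. The analytic function $F_1(u,h(u))-u$ does not vanish for $|u|>1$, so there are finitely many fixed points. If $m\to0$, every solution in the $\omega$-limit set has $h$ constant and $F_0=0$. It then has $u$ constant, since $\partial_uF_0>0$. The $\omega$-limit set is connected, so it is a single fixed point.

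#### 2. Comparison with a homogeneous network

For the rest of Sec. II B, in Sec. II C and in the appendices, we assume $\Delta\le\delta=\sqrt2-1$. Put $a=1-\delta$ and $A=1+\delta$. Then

$$
A\delta=a,\qquad aA=2\delta,\qquad A^2=2 .\tag{4}
$$

Let $x_\pm=(1\pm\delta)u+h$, and let $\underline x$ and $\overline x$ be the smaller and the larger of the two. All local fields lie in $[\underline x,\overline x]$, an interval of length $2\delta|u|\le2\delta$. Hence $\phi(\underline x)\le F_n\le\phi(\overline x)$ for $n=0,1$. With $\sigma=\operatorname{sgn}u$,

$$
\dot{\underline x}=(1-\sigma\delta)F_1-\underline x+y,\qquad
\dot{\overline x}=(1+\sigma\delta)F_1-\overline x+y .\tag{5}
$$

Derivatives of Lipschitz functions are understood to hold for almost every time.

Let $g(x)=a\phi(x)-x$. For $b\ge10$, this function is concave on $[0,\infty)$ and has its maximum there at a point $\rho$. Put $R=g(\rho)$ and $s=\phi(\rho)$. The number $R$ is the spinodal field of a Curie–Weiss magnet with coupling $a$. Appendix B gives

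$$
0.91\le s<1,\qquad T\le\rho\le0.154,\qquad 0.38\le R\le a .\tag{6}
$$

**Lemma 3.** *For $b\ge10$,*

$$
\dot{\underline x}\ge g(\underline x)+y\quad\text{if }\underline x\ge0,\tag{7}
$$

$$
\dot{\overline x}\le R+y+2\delta F_0\quad\text{if }\overline x\ge0,\tag{8}
$$

$$
\dot x_+\le a-x_++y+2F_0 .\tag{9}
$$

*No trajectory remains forever in $\{\overline x\ge0,\ Y\ge R+\varepsilon\}$ with $\varepsilon>0$.*

*Proof.* Inequality (7) follows from (5) and $F_1\ge\phi(\underline x)\ge0$. The weights $\kappa-a$ and $A-\kappa$ are nonnegative with mean $\delta$, so

$$
F_1\le aF_0+\delta\phi(\overline x),\qquad F_1\le AF_0+\delta .
$$

The second bound and (4) give (9).

For $u>0$, the first bound gives $AF_1\le2\delta F_0+a\phi(\overline x)$. For $u<0$, the second gives $aF_1\le2\delta F_0+a\delta$, and $a\delta<R$. In both cases (8) follows.

Finally, (8) says that $\frac{d}{dt}(\overline x+2\delta y/c)\le R-Y$, and trajectories are bounded. ∎

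The same field $R$ thus governs both ends of the degree range. By (7), the lowest local field cannot fall through $\rho$ before $Y$ reaches $R$. By (8), once $Y>R$, the highest local field falls whenever $F_0\le0$. This coincidence is the identity $A\delta=a$, which defines $\sqrt2-1$.

### C. Persistence of synchronization

#### 1. Stable phase separation requires low temperature

**Lemma 4.** *If a phase-separated point is not linearly unstable, then $b>10$. If $b>1$, the paramagnetic point is linearly unstable.*

*Proof.* At any fixed point, the characteristic polynomial $\lambda^3+q_2\lambda^2+q_1\lambda+q_0$ of the Jacobian satisfies

$$
q_2=2-\chi_2,\qquad q_2q_1-q_0=(2-\chi_2)(1-\chi_2)+c(\chi_0-\chi_1^2).
$$

If no root has positive real part, both expressions are nonnegative. This forces $\chi_1^2\le\chi_0$, since otherwise $1<\chi_2\le2$ and the second expression is negative. At the origin $\chi_0=\chi_1=b$, which proves the last claim.

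Now consider a phase-separated point with $\chi_1^2\le\chi_0$. Then $2\chi_1-\chi_0\le\chi_1^2/\chi_0\le1$. Let $\langle\cdot\rangle_\pm$ be the probability averages with weights $1\pm(\kappa-1)/\delta$, and put $v_\pm=\langle\phi(x_\kappa)^2\rangle_\pm$. We have

$$
2\chi_1-\chi_0=b\left[(\tfrac12+\delta)(1-v_+)+(\tfrac12-\delta)(1-v_-)\right],
$$

so $v=\max v_\pm\ge1-T$. The conditions $F_0=0$ and $F_1=u$ give $\langle\phi\rangle_\pm=\pm u/\delta$. Hence $w=\min v_\pm\ge u^2/\delta^2>0$.

The same conditions give $bu^2=\langle\phi\operatorname{artanh}\phi\rangle$. Comparing power series, $\phi\operatorname{artanh}\phi\ge\psi(\phi^2)$, where $\psi(t)=\frac12[t-\ln(1-t)]$ is convex and increasing. By Jensen's inequality,

$$
\psi(v)+\psi(w)\le2bu^2\le2b\delta^2w .
$$

Since $\psi(v)\ge\psi(w)>w$, we get $b>\delta^{-2}$. Inserting $v\ge1-T$ and maximizing $2b\delta^2w-\psi(w)$ over $w$ yields

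$$
3-\frac1b+\ln b+\ln(4b\delta^2-1)-4b\delta^2\le0 .
$$

The left side is concave in $b$. It exceeds $1.6$ at $b=\delta^{-2}$ and $0.1$ at $b=10$. Therefore $b>10$. ∎

*Proof of Theorem 1(b).* The first claim is Lemma 4. Suppose that all fixed points are linearly unstable. By the center-stable manifold theorem [10], the forward orbits that stay near such a point lie on a $C^1$ manifold of dimension at most two. The convergent trajectories therefore form a null set.

On every other trajectory, $m\not\to0$. If $m$ eventually had one sign, boundedness of $h$ would give $\int|m|\,dt<\infty$. Since $\dot m$ is bounded, this would force $m\to0$. ∎

#### 2. The half-turn map

At low temperature we follow the trajectory through one reversal of all local fields. In the next statement $|u|\le1$, but $m$ is unrestricted on $\Sigma$.

**Proposition 5.** *Let $b\ge10$ and $c>0$. There are a level $\ell\ge T$ and a continuous function $y_0$ on $[-1,1]$ such that the surface*

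$$
\Sigma=\{\underline x=\ell,\ y\ge y_0(u)\}
$$

*has the following property. Every trajectory that starts in $\Sigma$, or with $|m|\le1$ and $h\ge2$, reaches $\{\overline x=-\ell\}$ in finite time. At the first such time it lies in $-\Sigma$, and $\overline x$ is strictly decreasing through $-\ell$.*

*Proof of Theorem 1(a).* By symmetry, the proposition can be iterated indefinitely. Each half-turn changes $u+h$ by at least $2T$ at bounded speed, so the half-turns continue to arbitrarily late times. This proves the first claim.

Use $(u,y)$ as coordinates on $\Sigma$. There $h=\ell-u+\delta|u|$ and $m=(h-y)/c$. For large $M$, the set

$$
D=\Sigma\cap\{|m|\le M\}=\{|u|\le1,\ y_0(u)\le y\le h+cM\}
$$

is homeomorphic to a closed disk. Follow a point of $D$ until it first meets $\{\overline x=-\ell\}$, and then reverse its sign. This maps $D$ into itself, and the map is continuous because the crossing is strict.

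Brouwer's theorem gives a fixed point, which lies on the required periodic orbit. On that orbit $|m|\le1$ automatically. The periodic solutions of the linear equations for the $m_k$ lift it to the full degree-resolved system. ∎

We now prove Proposition 5, separately for $c\le\frac12$ and $c\ge\frac12$.

#### 3. Weak feedback

Let $c\le\frac12$, and take $\ell=\rho$ and $y_0=0.21$. Both kinds of initial condition satisfy $\underline x\ge\rho$ and $y\ge0.21$.

*Step 1: the field overshoots.* Let $\tau>0$ be the first positive time at which $\underline x=\rho$. It is finite because $\dot y\le-cs$ until then. By (7), $Y(\tau)\ge R$. Define

$$
\theta_0=\frac{R+y(0)}c\ge1.18,\qquad\theta_1=\frac{Y(\tau)-R}c\ge0 .
$$

Since $\dot y\ge-c$, we have $\tau\ge\theta_0+\theta_1$.

On $[0,\tau]$, the function $p=\underline x-\rho-y$ satisfies $\dot p\ge R+cs-p$. It has $p(0)\ge-y(0)$ and $p(\tau)=Y(\tau)$. Integration gives

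$$
(s-\theta_1)e^{\theta_1}\le(s+\theta_0)e^{-\theta_0}.\tag{10}
$$

The left side decreases in $\theta_1\ge0$, and the right side decreases in $\theta_0\ge1$. For $s\ge0.91$ one has $(s-0.53)e^{0.53}>(s+1.18)e^{-1.18}$. Therefore

$$
Y(\tau)>R+0.53\,c .
$$

Also $u(\tau)\ge s-(1+s)e^{-\tau}>0$.

*Step 2: the hubs follow.* As long as $\overline x>0$, the variable $u$ stays positive, because $\dot u=\phi(\overline x)>0$ at $u=0$. Thus $\overline x=x_+$ during this stage. Define

$$
\gamma(x)=\begin{cases}2\delta,&0\le x<0.21,\\ x+1.79,&0.21\le x\le2\delta,\end{cases}
\qquad
Z=Y-c\int_0^{\min(x_+,\,2\delta)}\frac{dx}{\gamma(x)} .
$$

The integral is less than $0.523$, so $Z(\tau)>R+0.007c$.

We claim that $Z$ is nondecreasing while $x_+\ge0$ and $Y\ge R$. If $x_+>2\delta$, all local fields are positive and $\dot Z=cF_0>0$. Otherwise it suffices to show that $\dot x_+\le\gamma(x_+)F_0$. For $x_+<0.21$ this is (8). For $x_+\ge0.21$ we use (9), together with $a-R\le0.21$ and $F_0\ge-1$:

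$$
\dot x_+\le2F_0-(x_+-0.21)\le(x_++1.79)F_0 .
$$

Hence $Y\ge Z>R+0.007c$ throughout. By Lemma 3, $\overline x$ reaches $0$ in finite time, and $Y>R$ at that time.

*Step 3: the reversal is completed.* Apply the symmetry and restart the clock, so that $\underline x(0)=0$ and $y(0)>R$. By concavity, $g(x)\ge Rx/\rho\ge2.46x$ on $[0,\rho]$. Until $\underline x$ reaches $\rho$, and for $t\le0.34$, inequality (7) gives

$$
\dot{\underline x}\ge2.46\,\underline x+0.38-t/2>0 .
$$

Comparison gives $\underline x\ge0.38t+0.217t^2$, which exceeds $0.154$ at $t=0.34$. So $\underline x$ crosses $\rho$ by that time, with positive speed and with $y\ge0.38-0.17=0.21$. This proves Proposition 5 for $c\le\frac12$. ∎

#### 4. Strong feedback

For large $c$ the system is close to a conservative oscillator, and we must balance energy gain against loss. We use a shifted energy, a classical device for Liénard equations [11]. The new ingredient is the term $-\delta|u|$ below, which offsets the energy stored in the spread of the local fields.

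Let $c\ge\frac12$, and define

$$
\xi=\max(\underline x,-\overline x),\qquad\Theta=\langle\Psi(x_\kappa)\rangle-\delta|u|,\qquad V=\Theta+\frac{y^2}{2c}.
$$

Thus $\xi=|u+h|-\delta|u|$, and $|F_1|\ge\phi(\xi)$ when $\xi\ge0$. Write $t^+=\max(t,0)$. Convexity gives

$$
\langle|x_\kappa|\rangle\le\tfrac12(|\underline x|+|\overline x|)=\delta|u|+\xi^+ .
$$

Since $\Psi$ is convex and $1$-Lipschitz, with $|x|-T\ln2\le\Psi(x)\le|x|$, we obtain $\xi-T\ln2\le\Theta\le\Psi(\xi^+)$. In particular,

$$
\xi\le\Theta+0.07,\qquad\text{and}\qquad\Theta\le0.044\ \text{ if }\xi\le T .\tag{11}
$$

From (3),

$$
\dot V=F_1^2-\sigma\delta F_1+\delta|u|-\langle x_\kappa\phi(x_\kappa)\rangle\ \ge\ F_1^2-\sigma\delta F_1-\xi^+ .\tag{12}
$$

As checked in Appendix B, this implies

$$
\dot V\ge\mu:=0.16\qquad\text{for }T\le\xi\le0.42 .\tag{13}
$$

Take $\ell=T$ and $y_0(u)=\sqrt{2c(0.35-\Theta)}-\mu$, with $\Theta$ evaluated on $\{\underline x=T\}$. Put $L=\sqrt{0.612\,c}\ge0.553$. By (11), $y_0\ge L-\mu>0$.

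Consider the shifted energy

$$
U=\Theta+\frac{(y+\mu)^2}{2c},\qquad\dot U=\dot V-\mu F_0 .
$$

Both kinds of initial condition have $U\ge0.35$, and both have $\underline x>T$ for small $t>0$. Let $\tau>0$ be the first positive time at which $\underline x=T$. It is finite because $\dot y\le-c\tanh1$ until then.

On $[0,\tau]$, the inequality $U<0.35$ would imply $\xi\le0.42$ by (11), and hence $\dot U\ge0$ by (13). So $U\ge0.35$ persists.

At time $\tau$, inequality (7) gives $Y\ge g(T)>\mu$. Therefore $Y\ge\mu+\sqrt{2c(0.35-\Theta)}$. The resulting lower bound on $V$ is decreasing in $\Theta$, so (11) yields

$$
Y(\tau)\ge L+\mu,\qquad V(\tau)\ge V_1:=0.044+\frac{(L+\mu)^2}{2c}.\tag{14}
$$

Energy can be lost while the local fields change sign, but the surplus in (14) covers the loss.

**Lemma 6.** *If $\underline x(\tau)=T$ and (14) holds, then $\overline x$ reaches $-T$ in finite time. At the first such time, $Y>0$ and $V>0.35$.*

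The proof is in Appendix A. The conclusion gives $Y>\sqrt{2c(0.35-\Theta)}$, so the endpoint lies in $-\Sigma$. The mirror image of (7) shows that $\overline x$ is strictly decreasing there. This completes the proofs of Proposition 5 and Theorem 1. ∎

### D. Destruction of synchronization on bimodal graphs

We now prove Theorem 2. In this subsection $\delta=\Delta\in(\sqrt2-1,1)$, with $a$, $A$ and $x_\pm$ defined from $\delta$ as before. Now $A\delta>a$, and

$$
F_0=\tfrac12[\phi(x_-)+\phi(x_+)],\qquad F_1=\tfrac12[a\phi(x_-)+A\phi(x_+)] .
$$

In particular, $F_0$ has the sign of $u+h$.

Put $Y_0=\max(a,\delta)<A\delta$, and choose $u_1\in(Y_0/A,\delta)$. Fix $\varepsilon>0$ such that

$$
Y_0+6\varepsilon\le Au_1,\qquad u_1+2\varepsilon\le\delta,\qquad4\varepsilon<\delta^2,\qquad\varepsilon<\delta u_1 .
$$

Choose $b_*>1$ so that all $b\ge b_*$ satisfy $\phi(\varepsilon)\ge1-\varepsilon$, $A^2\phi'(\varepsilon)\le\frac14$ and $b\varepsilon\ge14$. With $t_0=\ln(2/\varepsilon)$, choose $c_*<a\varepsilon/2$ such that $c_*(1+t_0)\le\varepsilon$. Then

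$$
x_-\le-\varepsilon\ \Rightarrow\ F_1\le\delta+\tfrac\varepsilon2,\qquad x_+\ge\varepsilon\ \Rightarrow\ F_1\ge\delta-\varepsilon .\tag{15}
$$

We will use the exact identities

$$
\dot E=\dot u^2-cm^2,\qquad\ddot u=(\chi_2-1)\dot u-c\chi_1m,\tag{16}
$$

where $E=\langle\Psi(x_\kappa)\rangle-\frac12u^2+\frac c2m^2$. We also use

$$
|c\chi_1m\dot u|\le\tfrac12\chi_2\dot u^2+\tfrac12c^2\chi_0m^2 .\tag{17}
$$

Fix a trajectory, and let $\Omega$ be its $\omega$-limit set. It is compact, and it consists of solutions defined for all times.

#### 1. The field is too weak to flip the hubs

Take a solution in $\Omega$ on which $y(0)$ is the minimum of $y$ over $\Omega$. Then $F_0=0$ at time $0$, so $u(0)+h(0)=0$.

Suppose that $y(0)<-Y_0-3\varepsilon$. Since $|h-y|\le c$ and $|\dot y|\le c$, we have $h\le-Y_0-2\varepsilon$ on $[-t_0,0]$. On that interval $x_-\le-\varepsilon$, so (15) gives $u(0)\le\delta+\varepsilon$. Then $u(0)+h(0)<0$, a contradiction.

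By symmetry, $|y|\le Y_0+3\varepsilon$ on $\Omega$. Hence $|h|\le Y_0+5\varepsilon$ at late times along the trajectory. At such times, $u\ge u_1$ implies $x_+\ge\varepsilon$, and thus $F_1\ge\delta-\varepsilon>u_1$. The planes $u=\pm u_1$ can therefore be crossed only outward. Up to symmetry, either $u\ge u_1$ on $\Omega$ or $|u|\le u_1$ on $\Omega$.

#### 2. Trajectories with pinned hubs

Suppose that $u\ge u_1$ on $\Omega$. Then $F_1\ge\delta-\varepsilon$ on $\Omega$, and hence $u\ge\delta-\varepsilon$ there. At a maximum of $y$ over $\Omega$ we have $h=-u$, so $y\le-\delta+2\varepsilon$ on $\Omega$. At a point of $\Omega$ with $x_-=-\varepsilon$, Eqs. (3) and (15) give

$$
\dot x_-\le a(\delta+\varepsilon)+\varepsilon-\delta+2\varepsilon\le-\delta^2+4\varepsilon<0 .
$$

If a solution in $\Omega$ had $x_->-\varepsilon$ at some time, it would therefore have $x_->-\varepsilon$ at all earlier times. At those times

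$$
F_0\ge\tfrac12[\phi(2\delta u_1-\varepsilon)-\phi(\varepsilon)]>0,
$$

and $y$ would be unbounded in the past. Hence $x_-\le-\varepsilon$ and $x_+\ge\varepsilon$ on $\Omega$.

It follows that $\chi_0,\chi_2\le\frac13$ at late times. Equations (16) and (17) then give

$$
\frac d{dt}\left(E+2\dot u^2\right)\le-\dot u^2-\frac c3m^2 .
$$

Thus $\int m^2dt<\infty$, so $m\to0$ and the trajectory converges. Its limit has $u\ge u_1$ and is phase separated.

#### 3. The remaining trajectories

Suppose that $|u|\le u_1$ on $\Omega$. At any point of $\Omega$ with $|\dot u|\le\varepsilon$, we have $|F_1|\le\delta-\varepsilon$. This forces $|\phi(x_+)|\le1-\varepsilon$, so $\chi_2\ge b\varepsilon/2\ge7$.

At a point of $\Omega$ with $\dot u=\varepsilon$, Eq. (16) and $\chi_1\le\chi_2/a$ give $\ddot u\ge\chi_2(\varepsilon/2-c/a)>0$. A solution in $\Omega$ with $\dot u\ge\varepsilon$ would keep this property and leave $[-u_1,u_1]$. The same holds for $\dot u\le-\varepsilon$. Therefore $|\dot u|<\varepsilon$ on $\Omega$, and $\chi_2\ge6$ at late times.

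The divergence of the vector field is $\chi_2-2$. By Liouville's formula, the points whose forward orbits stay in a bounded set where the divergence is at least $4$ form a null set. A countable union over bounds and entry times shows that the present case has measure zero. This proves the first claim of Theorem 2.

Finally, (16), (17) and $\chi_0\le b$ give, at late times,

$$
\frac d{dt}\left(E-\tfrac12\dot u^2\right)\le-\dot u^2-c\left(1-\tfrac12bc\right)m^2 .
$$

The rescaled product $bc$ equals $\beta c$ in the original units. If it is less than $2$, then $m\to0$, and these trajectories converge as well. ∎

## III. Conclusion

In the mean-field feedback Ising model, arbitrarily weak heterogeneity can stabilize phase separation, but a definite amount is needed to eliminate oscillations. Some degree must differ from the mean by more than about $41\%$. The bound holds for every distribution, temperature and feedback strength, and equal-weight bimodal graphs show that it is sharp. The destruction mechanism of Ref. [5] is thus confirmed above the silver ratio, at low temperature and weak feedback, and ruled out at or below it.

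We have not shown that the periodic orbit of Theorem 1(a) is unique or attracting. What persists is synchronized motion from an open set of initial conditions. For $\beta z<10$ we proved sustained oscillation without constructing a periodic orbit.

The quantity $\Delta$ is sensitive to rare degrees, so Theorem 1 does not cover Poisson, log-normal or power-law distributions with unbounded support. A sharp threshold in terms of the variance remains open. So does the corresponding question for Glauber dynamics on sparse graphs.

## Appendix A: Proof of Lemma 6

Set

$$
Y_*=\max(L,0.63),\qquad q=Y_*-0.38\ge0.25,\qquad\eta=0.1/Y_* .
$$

By (14), $Y(\tau)>Y_*$. We first show that, as long as $Y\ge Y_*$ and $\overline x$ has not gone below $-T$,

$$
V\ge V_1-0.064/Y_* .\tag{A1}
$$

**The stage $\overline x\ge0$.** Define the nonnegative correction

$$
C=\frac{\delta^2}4\ln\frac{q+0.93}{q+\min(\overline x,0.93)}+\eta\left[T-\min(\underline x^+,T)\right].
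$$

We claim that $B=V+C$ stays at least $V_1$. Put

$$
\nu=\frac{\delta^2}{4(q+\overline x)}\le\delta^2,\qquad f=\frac{\delta+A\nu}2\le0.33 .
$$

By (4), and since $(a+\delta^2)/2<0.38$,

$$
f^2=\nu\left(q+\overline x+\frac{a+\nu}2\right)\le\nu(Y+\overline x).\tag{A2}
$$

There are three cases. In the first two, $\overline x\le T+2\delta<0.93$.

(i) If $\underline x\le0$, then (5), (12) and (A2) give

$$
\dot B\ge F_1^2-\sigma\delta F_1+\nu\left[Y+\overline x-(1+\sigma\delta)F_1\right]\ge(|F_1|-f)^2\ge0 .
$$

(ii) If $0<\underline x<T$, then $F_1>0$. Concavity of $\phi$ gives $\xi\le T\phi(\xi)/\tanh1\le0.132F_1$. The second term of $C$ contributes $\eta[Y+\underline x-(1-\sigma\delta)F_1]$ to $\dot B$, and the resulting bound is weakest for $\sigma=1$. With $r=0.132+a\eta\le0.23$,

$$
\dot B\ge(F_1-f)^2-rF_1+0.1\ge0.1-rf-r^2/4>0 .
$$

(iii) If $\underline x\ge T$, we need only consider times at which $B<V_1$. Then $\Theta\le V_1-L^2/(2c)\le0.25$, so $\xi\le0.32$ by (11). By (13) and (5),

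$$
\dot B\ge0.16-\delta^2(A-0.63)>0 .
$$

This proves the claim. To bound $C$, we use $\ln(t_2/t_1)\le(t_2-t_1)/\sqrt{t_1t_2}$ for $t_2\ge t_1>0$, together with $(Y_*-0.38)(Y_*+0.55)\ge0.74Y_*^2$. These give

$$
C\le\frac{\delta^2}4\ln\frac{Y_*+0.55}{Y_*-0.38}+\frac{0.01}{Y_*}\le\frac{0.0564}{Y_*}.
$$

**The stage $-T\le\overline x\le0$.** The mirror image of (7) gives $\dot{\overline x}\le-Y_*$. This stage therefore occurs once and lasts at most $0.1/Y_*$. During it,

$$
\dot V\ge F_1^2-(\delta+0.132)|F_1|\ge-0.075 .
$$

The additional loss is at most $0.0075/Y_*$, which proves (A1).

**The bound $Y\ge Y_*$ persists.** Since $2c=L^2/0.306$, inequality (A1) implies

$$
2c(V-0.044)\ge(L+0.16)^2-0.21\,L^2/Y_*>Y_*^2 .\tag{A3}
$$

For $L\ge0.63$, the middle expression exceeds $L^2+0.11L$. For $0.553\le L\le0.63$, it is increasing in $L$ and exceeds $0.406>0.63^2$.

Where $\xi\le T$, Eqs. (11) and (A3) give $Y>Y_*$. Where $\underline x>T$, the variable $Y$ is increasing. Hence $Y$ never falls to $Y_*$.

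Since $Y_*>R$, Lemma 3 shows that the first stage ends in finite time. At the end of the second stage, (A3) gives $V>0.044+L^2/(2c)=0.35$. ∎

## Appendix B: Numerical constants

The condition $g'(\rho)=0$ gives $s=\sqrt{1-T/a}$ and $\rho=T\operatorname{artanh}s$. Both $s$ and $R$ increase with $b$. For $b\ge10$,

$$
\frac{d\rho}{db}=\frac1{b^2}\left(\frac1{2s}-\operatorname{artanh}s\right)<0 .
$$

At $b=10$ one finds $s=0.9106\ldots$, $\rho=0.1531\ldots$ and $R=0.3803\ldots$, which proves (6).

In Step 1 of Sec. II C 3, the two sides of the numerical inequality at $s=0.91$ are $0.6455\ldots$ and $0.6422\ldots$, and their difference increases with $s$. The integral in Step 2 is at most

$$
\frac{0.21}{2\delta}+\ln\frac{2\delta+1.79}{2}=0.5229\ldots
$$

For (13), put $P(\xi)=\tanh(10\xi)\,[\tanh(10\xi)-\delta]-\xi$. By (12), $\dot V\ge P(0.1)$ for $T\le\xi\le0.1$, and $\dot V\ge P(\xi)$ for $\xi\ge0.1$. The function $P$ is concave for $\xi\ge0.1$, because $(2t-\delta)(1-t^2)$ decreases on $[\tanh1,1]$. Finally, $P(0.1)>0.164$ and $P(0.42)>0.165$.
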